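# A Random Section of a Loss Surface Can Be Made to Contain Any Pattern, Unless It Is Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

In "A Deep Neural Network's Loss Surface Contains Every Low-dimensional Pattern", Czarnecki et al. (2019) draw an arbitrary pattern on a section of a loss surface by choosing both its centre and its directions. We ask what can be drawn when the directions are sampled at random after the network is fixed. We prove that: (i) under the usual filter normalisation, any ReLU multilayer perceptron can be enlarged, without changing its function, so that almost every sampled plot contains a prescribed pattern together with its mirror images; and (ii) under Gaussian directions, planar patterns of bounded variation obey a zero–one law. Up to rotation and reflection, those that are radial on each side of a diameter can be forced with probability tending to one. All others have vanishing probability as the tolerance shrinks, uniformly over all loss functions in all dimensions. For smooth non-radial patterns we also find the sharp order of this probability.

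## 1 Introduction

Loss surfaces are usually inspected through low-dimensional sections. Skorokhodov and Burtsev (2019) found sections showing pictures of their choice, and Czarnecki et al. (2019) proved that large networks contain every smooth pattern, even around an approximate global minimum. Both works select the directions to suit the picture. In practice the directions are often random, and are rescaled by the filter normalisation of Li et al. (2018), which was designed to cancel the manipulations of Dinh et al. (2017). Böttcher and Wheeler (2022) and Xu et al. (2024) analyse random sections through the Hessian at the centre. This leaves open which whole pictures a network can force on an observer who picks the directions at random.

We show that the answer depends on the normalisation. Filter-normalised plots can be forced to show any continuous non-negative pattern that vanishes at the centre and has the symmetries of a cube. Gaussian directions with the same covariance behave very differently, and in the plane we classify the patterns of bounded variation that survive them.

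The closest results to this classification are geometric. Functions with a fixed modulus of continuity on a high-dimensional sphere are nearly constant on most low-dimensional sections (Milman, 1971). A convex body whose central hyperplane sections are all congruent is a ball (Schneider, 1980; see Montejano, 2021), and Ivanov et al. (2023) treat open families of linearly equivalent sections. We assume neither continuity nor convexity of the loss, and constrain only a positive fraction of its sections.

## 2 Networks as readers of their own noise

We will build networks that locate themselves in the plot by measuring the noise in their first layer. We will then bound what any function can do when that noise is Gaussian.

A network is a ReLU multilayer perceptron with an affine output layer. A *filter* is the vector $w\in\mathbb R^m$ of incoming weights of one unit. A random direction leaves the biases fixed and assigns to each filter, independently, the vector $|w|\xi$. We compare two protocols:

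- **Normalised:** $\xi$ is uniform on the unit sphere of $\mathbb R^m$, as in Li et al. (2018).
- **Gaussian:** $\xi\sim\mathcal N(0,I/m)$.

Given parameters $\theta_0$ and independent random directions $\theta_1,\dots,\theta_z$, the *plot* of the empirical loss $L$ is
$$X(\alpha)=L\Big(\theta_0+\sum_i\alpha_i\theta_i\Big)-L(\theta_0).$$
Its law is invariant under a group $\Gamma$ acting on $\alpha$. This is the group of signed permutations in the normalised protocol, and $O(z)$ in the Gaussian one. We call a function of $\alpha$ *invariant* if it is constant on $\Gamma$-orbits.

Fix any network $f:\mathbb R^d\to\mathbb R^l$, for example a trained one. A *realisation* of $f$ is a network that equals $f$ on all of $\mathbb R^d$. Fix also data $(x_i,y_i)_{i\le N}$ with $x_i\ne0$, and a continuous loss $\ell$. Adapting the implicit activation of Czarnecki et al., we assume that for some $v\in\mathbb R^l$,
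$$\sigma(s)=\tfrac1N\sum_i\big[\ell(f(x_i)+sv,y_i)-\ell(f(x_i),y_i)\big]$$
is an increasing bijection of $[0,\infty)$. Squared loss and softmax cross entropy satisfy this on every dataset. Indeed, $\sigma$ is strictly convex when $v$ is a coordinate vector, and we can choose the sign of $v$ so that $\sigma'(0)\ge0$.

Our first lemma is a special case of a theorem of Marcinkiewicz (1939).

**Lemma 1.** *Let $U_1,\dots,U_z$ be independent copies of the first coordinate of $\xi\in\mathbb R^d$. The law of $S_\alpha=\sum_i\alpha_iU_i$ determines the $\Gamma$-orbit of $\alpha$.*

*Proof.* In the Gaussian protocol the variance determines $|\alpha|$. In the normalised protocol, $\varphi(t)=\mathbb Ee^{itU_1}$ is an even, non-constant entire function of exponential type. By Hadamard's factorisation it has a complex zero. Let $\rho>0$ be the least modulus of one.

The characteristic function $\prod_i\varphi(\alpha_it)$ of $S_\alpha$ has no zeros if $\alpha=0$. Otherwise its zeros have least modulus $\rho/\max_i|\alpha_i|$. This determines $\max_i|\alpha_i|$. Divide by the corresponding factor and repeat. ∎

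A network can use this information while protecting its own computation from the noise.

**Lemma 2.** *Let $K\subset\mathbb R^d\setminus\{0\}$ be compact. Let $k\ge0$, with $k=0$ in the normalised protocol. Let $s:K\times[-1,1]^z\times\mathbb R^k\to\mathbb R^l$ be continuous and invariant in its second argument, with $s(x,0,0)=0$. For every $\epsilon>0$ there is a realisation $\theta_0$ of $f$ such that, with probability at least $1-\epsilon$,*
$$\big|f_{\theta_0+\sum_i\alpha_i\theta_i}(x)-f(x)-s(x,\alpha,A\alpha)\big|\le\epsilon\qquad\text{for all }x\in K,\ \alpha\in[-1,1]^z.$$
*Here $A$ is a $k\times z$ matrix, determined by the directions, with independent standard normal entries.*

*Proof.* Choose $Z$ so that such a matrix maps $[-1,1]^z$ into $[-Z,Z]^k$ with probability at least $1-\epsilon/2$.

*Features.* After perturbation, a first-layer unit with filter $w\in\{\pm e_1,\dots,\pm e_d\}$ and bias $b$ has mean output
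$$\Psi_{w,b}(x,\alpha)=\mathbb E\big(\langle w,x\rangle+b+|x|S_\alpha\big)_+ .$$
Since $S_\alpha$ is symmetric, $\Psi_{e_j,0}-\Psi_{-e_j,0}=\langle e_j,x\rangle$. So these continuous functions determine $x$. The second distributional derivative of $\Psi_{e_1,b}$ in $b$ is the law of $-\langle e_1,x\rangle-|x|S_\alpha$. By Lemma 1, for $x\ne0$ the features therefore determine the orbit of $\alpha$ as well.

By the Stone–Weierstrass theorem, $s(x,\alpha,\zeta)$ is a uniform limit on $K\times[-1,1]^z\times[-Z,Z]^k$ of polynomials in $\zeta$ and the features. ReLU networks approximate continuous functions uniformly on compact sets (Leshno et al., 1993). Hence there are a finite list of features $\Psi=(\Psi_1,\dots,\Psi_q)$ and a network $g$ with
$$|g(\Psi(x,\alpha),\zeta)-s(x,\alpha,\zeta)|\le\epsilon/3$$
on that set. Include all $\Psi_{\pm e_j,0}$ in the list, so that $x=\Pi\Psi(x,\alpha)$ for a linear map $\Pi$. Put
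$$H(\psi,\zeta)=f(\Pi\psi)+g(\psi,\zeta)-g\big(\Psi(\Pi\psi,0),0\big).$$
The map $x\mapsto\Psi(x,0)$ is a ReLU layer, so $H$ is computed by a network. We have $H(\Psi(x,0),0)=f(x)$ on all of $\mathbb R^d$. On the compact set above,
$$|H(\Psi(x,\alpha),\zeta)-f(x)-s(x,\alpha,\zeta)|\le2\epsilon/3.\tag{1}$$

*The network.* Call a unit *silent* if its filter and bias are zero. It outputs zero under every perturbation. We pad each of the following hidden layers with silent units to a large width $m$.

- The first layer contains $M$ copies of the unit defining each $\Psi_j$. It also contains a *constant unit*, with zero filter and bias $m^{1/4}$.
- The second layer contains $q$ units that average these blocks of copies. It also contains $k$ *probes*. Each probe has bias $Z$ and a single non-zero weight, equal to $m^{1/4}$, coming from a silent unit.
- The remaining layers apply $H$ to the averages and to the probe outputs minus $Z$.

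Unperturbed, this network computes $H(\Psi(x,0),0)=f(x)$.

*The noise.* By the uniform law of large numbers, the perturbed block averages converge to $\Psi$ uniformly on $K\times[-1,1]^z$ as $M\to\infty$.

Now fix $M$ and let $m\to\infty$. Above the first layer, only the perturbations of weights joining non-silent units matter, and their number is fixed. Each has variance $O(m^{-1/2})$ at a probe and $O(1/m)$ elsewhere, so all tend to zero in probability.

The only activation that grows with $m$ is that of the constant unit. It contributes a term of order $m^{-1/4}$ to each averaging unit. It contributes exactly $(A\alpha)_j$ to probe $j$, where the entries of $A$ are independent centred normals of variance $m^{1/2}\cdot m^{-1/2}=1$.

Thus, taking first $M$ and then $m$ large, with probability at least $1-\epsilon$ we have $A\alpha\in[-Z,Z]^k$ and the output is within $\epsilon/3$ of $H(\Psi(x,\alpha),A\alpha)$, for all $x\in K$ and all $\alpha$. Combine this with (1). ∎

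We can now describe the patterns that can be forced in a fixed orientation.

**Theorem 1.** *Symmetry is the only obstacle to forcing a pattern. Precisely, let $\mathcal T:[-1,1]^z\to[0,\infty)$ be continuous with $\mathcal T(0)=0$. If $\mathcal T$ is invariant, then for every $\epsilon>0$ some realisation of $f$ satisfies*
$$\mathbb P\Big(\sup_\alpha|X(\alpha)-\mathcal T(\alpha)|\le\epsilon\Big)\ge1-\epsilon.$$
*Conversely, if for every $\epsilon$ some network makes this probability exceed $1/2$, then $\mathcal T$ is invariant.*

*Proof.* Let $G(\alpha,\zeta)\ge0$ be continuous and invariant in $\alpha$, with $G(0,0)=0$. Apply Lemma 2 with $s=\sigma^{-1}(G)\,v$ and with $K$ containing the inputs. Since $\ell$ is uniformly continuous on bounded sets, a small enough tolerance in the lemma gives
$$\mathbb P\Big(\sup_\alpha|X(\alpha)-G(\alpha,A\alpha)|\le\epsilon\Big)\ge1-\epsilon.\tag{2}$$
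The first claim is the case $k=0$, $G=\mathcal T$.

For the converse, let $\alpha$ and $\alpha'$ lie in one orbit. Then $X(\alpha)$ and $X(\alpha')$ have the same law. The intervals of radius $\epsilon$ around $\mathcal T(\alpha)$ and $\mathcal T(\alpha')$ each carry more than half of it, so they meet. Let $\epsilon\to0$. ∎

In the normalised protocol, each orbit meets the chamber $1\ge\alpha_1\ge\dots\ge\alpha_z\ge0$ exactly once. By Tietze's theorem, any continuous non-negative pattern on a compact part of this chamber avoiding the origin extends to an admissible $\mathcal T$. For $z=2$ we can therefore place any picture in the square $[\frac12,1]\times[0,\frac12]$. It appears there undistorted, with seven mirror copies around it.

The function at the centre is exactly $f$, so an interpolating network stays interpolating. Taking $\mathcal T=0$ gives a realisation of any $f$ whose plot looks flat.

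**Observation 1.** *The forced pattern can transfer to a test set, but the test plot can also be forced to show an unrelated invariant pattern.*

*Proof.* Suppose the test set satisfies our standing assumptions, and include its inputs in $K$. The construction above gives a test plot close to $\sigma_{\rm test}\circ\sigma^{-1}\circ\mathcal T$, where $\sigma_{\rm test}$ is defined using the same $v$. For squared loss this equals $\mathcal T$ whenever the two mean residuals agree. Alternatively, if the two finite sets of inputs are disjoint, take $K$ to be their union and define $s$ separately on each. ∎

In the Gaussian protocol, Theorem 1 gives only radial patterns. More is possible if distortion is allowed.

**Observation 2.** *Under Gaussian directions, every continuous $\mathcal T:\mathbb R^z\to[0,\infty)$ with $\mathcal T(0)=0$ can be forced up to a random linear change of coordinates.*

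*Proof.* Take $k=z$ and $G(\alpha,\zeta)=\mathcal T(\zeta)$ in (2). ∎

Symmetry requires a Gaussian plot to be randomly rotated, but it does not require it to be randomly sheared. Can a better network remove the shear, so that every sample shows the same picture at a different angle? We answer this for $z=2$, the dimension in which plots are drawn.

From now on a pattern is a bounded non-negative Borel function on the unit disc $D$. A plot *shows $\mathcal T$ to tolerance $(\epsilon,\eta)$* if, for some $R\in O(2)$,
$$|X(\alpha)-\mathcal T(R\alpha)|\le\epsilon$$
outside a fraction $\eta$ of the area of $D$. Let $p_{\mathcal T}(\epsilon,\eta)$ be the supremum of the probability of this event over:

- all parameter dimensions, Borel functions $L$ and centres $\theta_0$;
- all centred Gaussian laws from which $\theta_1,\theta_2$ are drawn independently.

Upper bounds on $p_{\mathcal T}$ thus cover every architecture and dataset. Sets defined below by the existence of a rotation are projections of Borel sets, and so are measurable.

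Write $\omega_t=(\cos t,\sin t,0,\dots,0)$, and regard $D$ as a subset of $\mathbb R^n$. The next lemma removes the dependence on the number of parameters.

**Lemma 3.** *Suppose a Gaussian plot shows $\mathcal T$ with probability $p$. For each $n\ge3$ there is a Borel function $F$ on the unit ball of $\mathbb R^n$ such that $\alpha\mapsto F(Q\alpha)$ shows $\mathcal T$, to the same tolerance, for a set of $Q\in SO(n)$ of Haar measure at least $p$.*

*Proof.* Draw $n$ independent directions and put $F(y)=L(\theta_0+\sum_jy_j\theta_j)-L(\theta_0)$. For fixed $Q$, the directions $\sum_jQ_{j1}\theta_j$ and $\sum_jQ_{j2}\theta_j$ are independent and have the original law. Average over $Q$, and fix a draw that does at least as well as the average. ∎

The main geometric step says that two edges can lie at a fixed non-antipodal distance only on a null family of great circles. We call $Q\in SO(3)$ a *frame* and $Qe_3$ its *pole*. Let $V_t$ be the rotation about $e_3$ through angle $t$.

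**Lemma 4.** *Let $E,E'\subset S^2$ be Borel sets, let $a\notin\pi\mathbb Z$, and let $0<\tau<1$. Call a frame $Q$ marked if, for almost every $t\in(-\tau,\tau)$,*
$$Q\omega_t\in E\iff t>0\iff Q\omega_{a+t}\in E'.$$
*Then the poles of marked frames form a null set.*

*Proof.* Put $u(Q)=\mathbf 1_E(Q\omega_0)$ and $u'(Q)=\mathbf 1_{E'}(Q\omega_a)$. Right multiplication by a rotation about $\omega_0$ preserves $u$, and by a rotation about $\omega_a$ preserves $u'$. We will find a small box on which $u$ and $u'$ nearly agree but are far from constant, and show that these invariances forbid it. The boxes are those of sub-Riemannian geometry (Nagel et al., 1985), and the last step is the usual translation proof of a Poincaré inequality on a group.

*Boxes.* Identify $\mathfrak{so}(3)$ with $\mathbb R^3$ under the cross product. Let $\mu$ be Haar measure, and for small $\delta$ put
$$N_\delta=\{\exp y:\ |(y_1,y_2)|\le\delta,\ |y_3|\le\delta^2\}.$$
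Then $\mu(N_\delta)\asymp\delta^4$ and $N_\delta^{-1}=N_\delta$. The Baker–Campbell–Hausdorff formula gives $N_\delta N_\delta\subset N_{C\delta}$.

Every $g\in N_\delta$ is a product of six rotations about $\omega_0$ or $\omega_a$, through angles $O(\delta)$. To see this, for $t\ge0$ let $\gamma(t)$ be the commutator of $\exp(\sqrt t\,\omega_0)$ and $\exp(\sqrt t\,\omega_a)$, and put $\gamma(-t)=\gamma(t)^{-1}$. This curve is $C^1$, with
$$\log\gamma(t)=t\sin a\;e_3+O(|t|^{3/2}).$$
Since $\sin a\ne0$, the map $(s,s',t)\mapsto\exp(s\omega_0)\exp(s'\omega_a)\gamma(t)$ is a $C^1$ chart at the identity. The coordinates of $g$ in this chart are $O(\delta)$. The third component of $\log g$ is $t\sin a+O(\delta^2)+O(|t|^{3/2})$, which forces $t=O(\delta^2)$. This proves the claim.

Fix $\Lambda\ge1$, depending only on $a$, so that $N_\delta\, g_1\cdots g_j\subset N_{\Lambda\delta}$ for all partial products in these factorisations of elements of $N_{C\delta}$.

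*A box that straddles the edge.* Suppose the lemma is false. Give $SO(3)$ its bi-invariant angular metric and cover it by finitely many balls of diameter $\tau/4$. For one of them, the marked frames in it have a set of poles $W$ of positive area. Choose a marked frame $Q_*$ in this ball whose pole is a density point of $W$. For $|h|\le\tau/2$ put
$$B_h=Q_*V_hN_\delta,\qquad B_h^+=Q_*V_hN_{\Lambda\delta}.$$

The poles of frames in $B_h^+$ lie within $O(\delta)$ of $Q_*e_3$, where the complement of $W$ has area $o(\delta^2)$. Each fibre $\{QV_t\}_t$ meets $B_h^+$ in length $O(\delta^2)$, since two of its points in the box differ by some $V_t\in N_{C\Lambda\delta}$. Hence the frames in $B_h^+$ with pole outside $W$ have measure $o(\delta^4)$, uniformly in $h$.

Every other frame in $B_h^+$ equals $Q'V_t$, where $Q'$ is marked and $|t-h|\le\tau/4+O(\delta)<\tau/2$. Integrating the definition of a marked frame along fibres gives
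$$\mu\big(B_h^+\cap\{u\ne u'\}\big)=o(\delta^4)\quad\text{uniformly in }h.\tag{3}$$
It also shows that the mean of $u$ on $B_h$ is $o(1)$ at $h=-\tau/2$ and $1-o(1)$ at $h=\tau/2$. This mean is continuous in $h$. For each small $\delta$, choose $h$ at which it equals $1/2$.

*The contradiction.* Half of all pairs in $B_h\times B_h$ have different values of $u$. Each pair has the form $(Q,Qg)$ with $g\in N_{C\delta}$. Averaging over $g$, we find one with
$$\mu\{Q\in B_h:u(Q)\ne u(Qg)\}\ge\frac{\mu(N_\delta)^2}{2\mu(N_{C\delta})}\ge c\,\delta^4.$$
Factor $g=g_1\cdots g_6$ as above. Each factor preserves $u$ or $u'$. So if $u=u'$ at all seven frames $Q,Qg_1,\dots,Qg$, then $u(Q)=u(Qg)$. These frames lie in $B_h^+$ and $\mu$ is right invariant. By (3) the measure on the left is therefore $o(\delta^4)$, a contradiction. ∎

We will also use the Funk–Hecke formula. Let $\mathbb E_t$ and $\mathbb P_t$ refer to a uniformly random pair $x,y\in S^{n-1}$ with $\langle x,y\rangle=\cos t$. If $h\in L^2(S^{n-1})$ has spherical harmonic components $h^{(k)}$, then
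$$\mathbb E_t\big[h(y)\overline{h(x)}\big]=\sum_{k\ge0}P_k(\cos t)\,\|h^{(k)}\|^2,\tag{4}$$
where $P_k$ is the Gegenbauer polynomial of index $(n-2)/2$, normalised by $P_k(1)=1$.

Call a pattern *split* if some diameter divides $D$ into two halves, on each of which the pattern is almost everywhere a function of $|\alpha|$. Radial patterns are split, and so is a disc painted half black and half white.

**Theorem 2.** *Gaussian plots obey a zero–one law. Precisely, let $\mathcal T$ have bounded variation on almost every circle $|\alpha|=r$.*

1. *If $\mathcal T$ is split, then for all $\epsilon,\eta>0$ some realisation of $f$ shows it to tolerance $(\epsilon,\eta)$ with probability at least $1-\epsilon$.*
2. *If $\mathcal T$ is not split, then $p_{\mathcal T}(\epsilon,\epsilon)\to0$ as $\epsilon\to0$.*

The hypothesis covers both the smooth patterns of Czarnecki et al. and the pixel images of Skorokhodov and Burtsev.

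*Proof. Split patterns.* By Lusin's theorem, the two radial profiles agree, outside an arbitrarily small set of radii, with continuous functions $a_\pm\ge0$ vanishing at $0$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ below $-\kappa$ and to $1$ above $\kappa$. Apply (2) with $k=1$ and
$$G(\alpha,\zeta)=\chi(\zeta)\,a_+(|\alpha|)+(1-\chi(\zeta))\,a_-(|\alpha|).$$
Away from the exceptional radii and the strip $|A\alpha|\le\kappa$, the function $G(\alpha,A\alpha)$ is a rotated copy of $\mathcal T$. The area of the strip in $D$ tends to zero in probability as $\kappa\to0$. This proves part 1.

*Passing to exact copies.* Suppose $p_{\mathcal T}(\epsilon,\epsilon)$ does not tend to zero. Lemma 3 with $n=3$ gives functions $F_j$ and sets of frames $\Omega_j$, with $\mu(\Omega_j)\ge p>0$, on which $\mathcal T$ is shown to tolerances tending to zero. Clip each $F_j$ to $[0,\sup\mathcal T]$. Uniformly for $Q\in\Omega_j$, the function $F_j(Q\,\cdot)$ is then within $o(1)$ in $L^2(D)$ of the compact set
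$$\mathcal O=\{\mathcal T\circ R:R\in O(2)\}.$$

Equip the ball with the law of $Q\alpha$, where $Q$ and $\alpha\in D$ are uniform. Pass to a subsequence on which $F_j$ converges weakly in $L^2$ to a bounded Borel function $F$. We claim that, along a further subsequence, $F_j(Q\,\cdot)$ converges weakly to $F(Q\,\cdot)$ for almost every $Q$.

Fix integers $b\ge0$ and $m$. The functions $h_j(y)=\int_0^1(F_j-F)(ry)\,r^{b+1}dr$ are bounded and tend weakly to zero on $S^2$. By (4),
$$\int\Big|\int_0^{2\pi}h_j(Q\omega_t)e^{imt}dt\Big|^2d\mu(Q)\le2\pi\sum_k\|h_j^{(k)}\|^2\int_0^{2\pi}|P_k(\cos t)|\,dt.$$
Here $P_k$ is the Legendre polynomial. It is bounded by $1$ and tends to zero on $(-1,1)$, so the last integral tends to zero with $k$. Each fixed component $h_j^{(k)}$ tends to zero with $j$, since it lies in a finite-dimensional space. So the right side tends to zero.

The inner integral on the left is the integral of $(F_j-F)(Q\,\cdot)$ over $D$ against $r^be^{imt}$. These countably many test functions span a dense subspace of $L^2(D)$, and a diagonal subsequence proves the claim.

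The frames lying in infinitely many of the remaining $\Omega_j$ have measure at least $p$. For almost every such frame, compactness of $\mathcal O$ gives $F(Q\,\cdot)\in\mathcal O$.

*Locating the edges.* Every $R\in O(2)$ extends to the rotation $\operatorname{diag}(R,\det R)$, which changes a pole at most by its sign. So for a set of poles $\nu$ of positive area there is a frame $Q_\nu$ with $F(Q_\nu\,\cdot)=\mathcal T$ almost everywhere. Choose $Q_\nu$ measurably, by the Jankov–von Neumann selection theorem. By Fubini's theorem, almost every radius $r$ satisfies
$$F(rQ_\nu\omega_t)=\mathcal T(r\omega_t)\quad\text{for almost every }(\nu,t).$$

Consider those radii on which $\mathcal T$ also has bounded variation. By the coarea formula, for almost every level $c$ the set $\{t:\mathcal T(r\omega_t)>c\}$ agrees almost everywhere with a finite union of non-degenerate closed arcs. Call the boundary points of these unions *edges*.

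Take any two edges $t_1,t_2$, arising from $(r_1,c_1)$ and $(r_2,c_2)$. Let $E$ be $\{y\in S^2:F(r_1y)>c_1\}$ or its complement, according to whether an arc begins or ends at $t_1$. Define $E'$ in the same way from $t_2$. For some $\tau>0$ and almost every $\nu$ in our set, the frame $Q_\nu V_{t_1}$ is marked with $a=t_2-t_1$. Lemma 4 forces $t_2-t_1\in\pi\mathbb Z$.

All edges therefore lie on one diameter. On each of the two semicircles of almost every radius, almost every superlevel set of $\mathcal T$ is null or has full measure. So $\mathcal T$ is almost everywhere constant there, and it is split. ∎

For smooth patterns we can determine how quickly the probability vanishes.

**Theorem 3.** *The best chance of showing a smooth non-radial pattern to accuracy $\epsilon$ has order $\epsilon$. Precisely, let $\mathcal T$ be $C^1$ on the closed disc and not radial. There are $C,\eta_0>0$, and for each $\eta\in(0,\eta_0]$ a constant $c>0$, such that*
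$$c\,\epsilon\le p_{\mathcal T}(\epsilon,\eta)\le C\epsilon\qquad(0<\epsilon\le1).$$
*The lower bound is achieved by realisations of any $f$.*

*Proof. Upper bound.* There are an interval of radii $J$, bounded away from zero, an arc $I$ shorter than $\pi$, and $\kappa>0$, such that $|\partial_t\mathcal T(r\omega_t)|\ge\kappa$ on $J\times I$. For $r\in J$, invert $t\mapsto\mathcal T(r\omega_t)$ on $I$. Extend the inverse by constants to a $1/\kappa$-Lipschitz function $\iota_r$ on $\mathbb R$.

Suppose a plot shows $\mathcal T$ with probability $p$. Take $F$ from Lemma 3 with $n=6$, and put $w_r(x)=\iota_r(F(rx))$ for $x\in S^5$. On a section that shows $\mathcal T$, this function recovers the angular position of each non-exceptional point of $J\times I$ to within $\epsilon/\kappa$.

Choose a radius in $J$, one angle in the first third of $I$ and another in the last third. If $\eta_0$ is small, both points are non-exceptional for at least half of these choices. Let $\chi\ge0$ be smooth, compactly supported in $(0,\pi)$, and equal to $1$ on $[|I|/3,|I|]$. With $\delta=2\epsilon/\kappa$, averaging over sections gives
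$$p\le C_1\int_J\int_0^\pi\chi(t)\,\mathbb P_t\big(|w_r(y)-w_r(x)-t|\le\delta\big)\,dt\,dr.\tag{5}$$

We bound this sublevel set by an oscillatory integral, in the manner of Carbery et al. (1999). The Fejér kernel gives
$$\mathbf 1_{|s|\le\delta}\le2\delta\int_{-1/\delta}^{1/\delta}(1-\delta|\lambda|)e^{i\lambda s}d\lambda.$$
Apply (4) to $e^{i\lambda w_r}$, which has norm one. The inner integral in (5) is then at most
$$2\delta\int_{\mathbb R}\sup_k\Big|\int_0^\pi\chi(t)e^{-i\lambda t}P_k(\cos t)\,dt\Big|\,d\lambda.\tag{6}$$
On $S^5$, writing $m=k+2$, we have
$$P_k(\cos t)=\frac{3(\sin mt\,\cos t-m\cos mt\,\sin t)}{m(m^2-1)\sin^3t}.$$
Two integrations by parts bound the absolute value in (6) by
$$C_2\,m^{-2}\big(1+\big||\lambda|-m\big|\big)^{-2}\le4C_2(1+|\lambda|)^{-2}.$$
This is integrable in $\lambda$, so $p\le C\epsilon$.

*Lower bound.* Now choose $\kappa\in(0,1)$ so that the strip $|\alpha_2|<\kappa$ occupies at most a fraction $\eta$ of $D$. Write $r=\min(|\alpha|,1)$, and let $[s]_b$ denote $s$ clipped to $[-b,b]$. For $\zeta\in\mathbb R^2$ define
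$$\beta_1=[\zeta_1]_r,\qquad\beta_2=[2\zeta_2/\kappa]_1\sqrt{r^2-\beta_1^2},\qquad G(\alpha,\zeta)=\min(r/\kappa,1)\,\mathcal T(\beta).$$
This function is admissible in (2) with $k=2$.

Let $a_1,a_2$ be the rows of $A$, and let $R$ be the rotation with first row $a_1/|a_1|$. For $\delta\le1/2$, consider the event that $\big||a_1|-1\big|\le\delta$ and that $a_2$ is within $\kappa/2$ of the second row of $R$. It has probability at least $c_1\kappa^2\delta$.

On this event, let $\alpha\in D$, put $\alpha'=R\alpha$ and $\zeta=A\alpha$, and suppose $|\alpha_2'|\ge\kappa$. Then $r\ge\kappa$, $|\beta_1-\alpha_1'|\le\delta$, and $[2\zeta_2/\kappa]_1$ is the sign of $\alpha_2'$. Consequently
$$|\beta_2-\alpha_2'|\le\frac{|\beta_1^2-\alpha_1'^2|}{|\alpha_2'|}\le\frac{2\delta}{\kappa}.$$
Since $\mathcal T$ is Lipschitz, taking $\delta$ to be a small multiple of $\kappa\epsilon$ gives $|G(\alpha,A\alpha)-\mathcal T(R\alpha)|\le\epsilon/2$ outside the strip. Finally apply (2) with tolerance $\min(\epsilon,c_1\kappa^2\delta)/2$. ∎

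## 3 Conclusions

We studied which patterns of Czarnecki et al. (2019) remain available once the directions are random. The results are:

- filter-normalised plots can be forced to contain any pattern, with its mirror images, in any dimension;
- this leaves the function computed by the network exactly unchanged;
- Gaussian plots can be forced to show any pattern up to a random linear distortion;
- up to rotation and reflection, the planar patterns of bounded variation that can be forced under Gaussian directions are exactly the split ones;
- a smooth non-radial planar pattern appears to accuracy $\epsilon$ with optimal probability of order $\epsilon$.

Our networks are built by hand and may be very wide, and we do not claim that training produces them. We have not proved the zero–one law for $z\ge3$, or without bounded variation.

The results bear on how loss plots are read. Under filter normalisation, intricate structure that recurs across random seeds need say nothing about the function a network computes. Rescaling each Gaussian filter by a deterministic factor keeps the covariance and the scale invariance of that method, and prevents any smooth non-radial picture from recurring accurately.
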